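# Global Regret of Functional Importance-Weight Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-stationary functional bilevel optimization comes with bounds on local regret, which say that hypergradients are small but not that predictions are good. We ask how well hypergradients can tune importance weights on the last $k$ data distributions, compared with the best weights in hindsight. Suppose the covariate densities in the window differ by a factor of at most $\kappa$. The outer objective is then non-convex, yet every stationary point is optimal up to the factor $(\kappa+1/\kappa)^2/4$. No finite factor holds for a linear inner model with two parameters. An entropic version of SmoothFBO attains this factor with regret $O(\sqrt{T\log k})$ and no variation budget. The constant is a sharp threshold for all algorithms that use stochastic hypergradients. For any smaller factor above one, a number of rounds polynomial in $k$ is necessary and sufficient. For the factor one, no polynomial suffices: after $T=k^a$ rounds with $k$ large, the minimax average regret is $\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^a$, up to factors polynomial in $a$.

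## 1 Introduction

A learner facing a drifting data stream must decide how much to trust each part of its past. Bilevel optimization automates this decision. The inner problem fits a predictor to weighted past data, and the outer problem adjusts the weights by following the hypergradient of a validation loss. Bohne et al. (2026) use this task as the first application of non-stationary functional bilevel optimization, in which the predictor ranges over a function space.

Their analysis of the SmoothFBO algorithm bounds a sum of squared hypergradients. This leaves open whether the learned weights predict well. For function-space predictors, global optimality is known when all sources share one covariate distribution, because the outer objective is then convex (Thudi et al., 2025). That work leaves covariate shift open, and covariate shift is the usual situation in a drifting stream.

We study the following problem. Let $\mathbb Q_t$ and $\mathbb P_t$ be the training and validation distributions at time $t$, and let $\Lambda_k$ be the probability simplex on the lags $[k]=\{1,\dots,k\}$, with $k\ge2$. For $\lambda\in\Lambda_k$, set

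$$
\begin{aligned}
\mathcal F_t(\lambda)&=\mathbb E_{\mathbb P_t}\big(h^\star_{t,\lambda}(x)-m^{\rm out}_t(x)\big)^2,\\
h^\star_{t,\lambda}&=\arg\min_{h\in L_2}\ \sum_{s=1}^k\lambda_s\,\mathbb E_{\mathbb Q_{t-s}}\big(y-h(x)\big)^2,
\end{aligned}\tag{IW}
$$

where $m_t^{\rm out}(x)=\mathbb E_{\mathbb P_t}[y\mid x]$. *How close can a learner that receives stochastic hypergradients come to the best weights, and how many rounds does it need?*

Let $\kappa>1$ bound the covariate density ratios within a window. The answer involves three constants:

$$
\gamma=\frac{\kappa+\kappa^{-1}}2,\qquad J=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau=\frac{\kappa-1}{\kappa+1}.
$$

We prove four results.

1. Every stationary point of (IW) is optimal up to the factor $\gamma^2$, and this is sharp. A parametric inner model admits no such factor.
2. Entropic SmoothFBO is $\gamma^2$-competitive after a number of rounds logarithmic in $k$.
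3. Every factor in $(1,\gamma^2)$ requires $\Omega(k)$ rounds, whatever the algorithm. A new algorithm, ProbeFBO, attains each such factor in polynomially many rounds.
4. After $k^a$ rounds, with $k$ large, the minimax ordinary regret per round lies between $c\,a^{-1}J^a$ and $C\,a^4J^a$.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 give the algorithms, and Section 6 gives the lower bounds. All proofs are in the Appendix.

## 2 Related Work

**Functional and online bilevel optimization.** Petrulionyte et al. (2024) introduced the functional formulation, and Bohne et al. (2026) extended it to drifting data. Online analyses of non-convex outer objectives follow the local regret of Hazan et al. (2017), for which Jia et al. (2026) give matching upper and lower bounds. Tarzanagh et al. (2024) also bound regret in function value, under convexity assumptions. In general, small window-averaged local regret is compatible with linear dynamic regret (Hallak, 2026). We bound function values for a non-convex family.

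**Data reweighting.** Ivanova and Ablin (2023) show that warm-started parametric reweighting can converge to poor, sparse weights. The closest positive result is the convexity theorem of Thudi et al. (2025), who minimize the resulting objective by entropic descent. For the squared loss, their theorem is the case $\kappa=1$ of our Lemma 4.1. Our lower bounds show that the complexity changes qualitatively as soon as $\kappa>1$.

**Normalized mixtures.** The inner solution of (IW) is the distribution-weighted combination of Mansour et al. (2008). It is also the prediction rule of the specialists framework (Freund et al., 1997), with densities in place of availabilities. There the learner sees every specialist, and the bounds weight each round by the comparator's available mass. Here the learner sees only hypergradients, and the loss is unweighted.

**Techniques.** Hardt et al. (2018) used an identity of the form (1) below to exclude spurious stationary points when a rational model fits the data exactly. Lemma 4.1 needs no exact fit. Approximation factors for stationary points also occur in submodular maximization (Hassani et al., 2017), and regret with such a factor is studied by Kakade et al. (2009). Section 5 uses polynomial approximation, as in agnostic learning (Kalai et al., 2008), and Maurey's sampling argument. Section 6 uses moment matching (Lepski et al., 1999), hidden subsets as in statistical-query bounds (Blum et al., 1994), and a rarely informative oracle (Arjevani et al., 2023).

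## 3 Preliminaries

### 3.1 Functional Importance Weighting

Let $f_t$ be the covariate density of $\mathbb Q_t$ with respect to a common measure, and let $m_t(x)=\mathbb E_{\mathbb Q_t}[y\mid x]$. Labels are square-integrable. For all $t\in[T]$ and $s,s'\in[k]$ we assume:

- **(A) Bounded covariate shift.** $f_{t-s}\le\kappa f_{t-s'}$, and the covariate law of $\mathbb P_t$ is absolutely continuous with respect to that of $\mathbb Q_{t-1}$.
- **(B) Bounded errors.** $|m_{t-s}-m_t^{\rm out}|\le1$ almost surely under $\mathbb P_t$.

The stream is fixed in advance and is otherwise arbitrary. The regression functions may change completely in every round, and $\mathbb P_t=\mathbb Q_t$ is allowed.

**Definition 3.1 (Profiles).** A *profile* is a random pair $(q,b)\in(0,\infty)^k\times[-1,1]^k$ with $\max_s q_s\le\kappa\min_s q_s$. Put

$$
q_\lambda=\sum_s\lambda_sq_s,\qquad b_\lambda=\frac1{q_\lambda}\sum_s\lambda_sq_sb_s,\qquad F(\lambda)=\mathbb E\,b_\lambda^2 .
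$$

Let $\mathfrak F_k$ be the set of functions $F$ obtained in this way.

**Lemma 3.2 (Representation).** Under (A) and (B), every $\mathcal F_t$ belongs to $\mathfrak F_k$. Conversely, for each $F\in\mathfrak F_k$, some stream satisfying (A) and (B) has $\mathcal F_t=F$ for all $t$.

The class $\mathfrak F_k$ is closed under averaging. Its members take values in $[0,1]$ on $\Lambda_k$, are smooth near $\Lambda_k$, and are invariant under rescaling of $\lambda$. Differentiation gives the hypergradient:

$$
\langle\nabla F(\lambda),\mu\rangle=2\,\mathbb E\Big[\frac{q_\mu}{q_\lambda}\,b_\lambda(b_\mu-b_\lambda)\Big],\qquad\lambda,\mu\in\Lambda_k.\tag{1}
$$

In particular, $\langle\nabla F(\lambda),\lambda\rangle=0$ and $\|\nabla F(\lambda)\|_\infty\le4\kappa$. We write $\delta_s$ for the vertices of a simplex, and $c_\kappa,C_\kappa$ for positive constants that depend only on $\kappa$.

### 3.2 Online Protocol

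**Definition 3.3 (Oracle).** In round $t$ the learner plays $\lambda_t\in\Lambda_k$ and receives $g_t$. Conditionally on everything up to and including the choice of $\lambda_t$,

$$
\mathbb E\,g_t=\nabla\mathcal F_t(\lambda_t),\qquad\mathbb E\|g_t-\nabla\mathcal F_t(\lambda_t)\|_\infty^2\le\sigma^2 .
$$

Here $\sigma>0$. With $G=4\kappa+\sigma$ we have $\mathbb E\|g_t\|_\infty^2\le G^2$. The oracle of Bohne et al. (2026) bounds the Euclidean variance, so it satisfies this definition.

**Definition 3.4 ($\rho$-regret).** For $\rho\ge1$, let

$$
\mathrm{Reg}_\rho(T)=\mathbb E\sum_{t=1}^T\mathcal F_t(\lambda_t)-\rho\min_{\mu\in\Lambda_k}\sum_{t=1}^T\mathcal F_t(\mu).
$$

Let $\mathcal R_\rho(k,T)$ be its minimax value: the infimum over randomized learners of the supremum over streams and oracles.

The raw validation loss exceeds $\mathcal F_t$ by a nonnegative constant, which is zero in our lower bounds. The regret bounds below therefore hold for the raw loss too.

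## 4 SmoothFBO: From Stationarity to Global Regret

The following inequality replaces convexity.

**Lemma 4.1 (Approximate Convexity).** For all $F\in\mathfrak F_k$ and $\lambda,\mu\in\Lambda_k$,

$$
F(\lambda)\le\gamma^2F(\mu)+\gamma\,\langle\nabla F(\lambda),\lambda-\mu\rangle .
$$

Call $\lambda$ *stationary* if $\langle\nabla F(\lambda),\mu-\lambda\rangle\ge0$ for all $\mu\in\Lambda_k$. Following Bohne et al. (2026), let $\mathcal F_{t,w}=\frac1w\sum_{i=0}^{w-1}\mathcal F_{t-i}$, with $\mathcal F_t=0$ for $t<1$. Their bilevel local regret is $\mathrm{BLR}_w(T)=\sum_t\|\nabla\mathcal F_{t,w}(\lambda_t)\|_2^2$.

**Corollary 4.2.** Every stationary point of $F\in\mathfrak F_k$ has value at most $\gamma^2\min F$. Moreover, every sequence $(\lambda_t)$ satisfies

$$
\sum_{t=1}^T\mathcal F_{t,w}(\lambda_t)\le\gamma^2\sum_{t=1}^T\min\mathcal F_{t,w}+\gamma\sqrt{T\cdot\mathrm{BLR}_w(T)} .
$$

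The loss is of second order in the shift, since $\gamma^2=\cosh^2(\log\kappa)$. For example, $\kappa=1.1$ costs less than one percent.

**Proposition 4.3 (Sharpness and the Role of the Function Space).** For every $\kappa>1$:

1. Some $H\in\mathfrak F_2$, with coordinates indexed by $0$ and $1$, has $\nabla H(\delta_0)=0$, $H(\delta_0)=1/4$ and $H(\delta_1)=1/(4\gamma^2)$.
2. Suppose $L_2$ is replaced in (IW) by the linear functions on $\mathbb R^2$. Then, even under (A) and (B) with exactly linear labels, the outer objective can have minimum zero and a strict local minimum of positive value.

Algorithm 1 is SmoothFBO with its Euclidean step replaced by the exponentiated-gradient step of Kivinen and Warmuth (1997).

> **Algorithm 1 (Entropic SmoothFBO).** Input: smoothing window $w\geq 1$ and step size $\alpha$. Let $\lambda_1$ be uniform, and set $g_t=0$ for $t<1$. For $t=1,\dots,T$:
>
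> 1. Play $\lambda_t$ and receive $g_t$.
> 2. Set $\tilde g_t=\frac1w\sum_{i=0}^{w-1}g_{t-i}$.
> 3. Set $\lambda_{t+1,s}\propto\lambda_{t,s}\exp(-\alpha\tilde g_{t,s})$.

**Theorem 4.4.** With $\alpha=\sqrt{2\log k/(wG^2T)}$, Algorithm 1 satisfies

$$
\mathrm{Reg}_{\gamma^2}(T)\le\gamma\,G\sqrt{2wT\log k}.
$$

The bound contains neither the variation budget $V_{1,T}$ nor the tracking term $D_{T,w}$ of the local-regret analysis.

## 5 ProbeFBO: Smaller Competitive Factors

To improve on $\gamma^2$, the learner must evaluate weights that it has not played. We show that hypergradients at mixtures of an *anchor* $\nu\in\Lambda_k$ with $d$ single lags determine $F(\mu)-F(\nu)$ for every $\mu$, up to an error exponentially small in $d$.

For a smooth function $\Phi$ of $q$, define

$$
\mathcal D\Phi=-\frac{d^2}{dz^2}\,\Phi\big(q_1(1+zb_1),\dots,q_k(1+zb_k)\big)\Big|_{z=0}.
$$

Along this path, $q_\lambda$ becomes $q_\lambda(1+zb_\lambda)$. Expanding to second order and comparing with (1) gives

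$$
\mathbb E\,\mathcal D\log q_\mu=F(\mu),\qquad\mathbb E\,\mathcal D\frac{q_\nu}{q_\lambda}=\langle\nabla F(\lambda),\nu\rangle.\tag{2}
$$

The task is thus to approximate a logarithm by ratios. Put $r_s=q_s/q_\nu\in[1/\kappa,\kappa]$. For $\mathbf s\in[k]^d$, write $\mu_{\mathbf s}=\mu_{s_1}\cdots\mu_{s_d}$. For smooth $\phi:(0,\infty)^d\to\mathbb R$, define

$$
M_\phi(\nu,\mathbf s)=\mathbb E\,\mathcal D\,\phi(r_{s_1},\dots,r_{s_d}),\qquad\Psi_\phi(\nu,\mu)=\sum_{\mathbf s\in[k]^d}\mu_{\mathbf s}\,M_\phi(\nu,\mathbf s).
$$

**Lemma 5.1 (Low-Degree Surrogates).** For even $d\ge2$ there are smooth $\phi_1,\phi_2$, depending only on $\kappa$ and $d$, such that for every $k$, every profile and all $\mu,\nu\in\Lambda_k$,

$$
\begin{aligned}
|F(\mu)-F(\nu)-\Psi_{\phi_1}(\nu,\mu)|&\le\beta_1,&\beta_1&=C_\kappa d^4J^d,\\
|F(\mu)-F(\nu)-\Psi_{\phi_2}(\nu,\mu)|&\le\beta_2\,\big(F(\mu)+F(\nu)\big),&\beta_2&=C_\kappa d^2\tau^d .
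\end{aligned}
$$

Approximating the logarithm on $[1/\kappa,\kappa]$ gives only the rate $\tau^d$. The faster rate $J^d$ comes from expanding in scale-free products such as $(\sum_s\mu_sr_s)(\sum_s\mu_s/r_s)$, which Kantorovich's inequality confines to a short interval.

**Lemma 5.2 (Probes).** For every smooth $\phi$ and $\epsilon>0$ there are probability vectors $\omega^l=(\omega_0^l,\dots,\omega_d^l)$ and real numbers $c_l$, $l\in[L]$, depending only on $\phi,\kappa,\epsilon$, with the following property. For every $k$, every profile, every $\nu$ and every $\mathbf s$,

$$
\Big|M_\phi(\nu,\mathbf s)-\sum_{l=1}^Lc_l\,\langle\nabla F(\nu^{\mathbf s,l}),\nu\rangle\Big|\le\epsilon,\qquad\text{where }\ \nu^{\mathbf s,l}=\omega_0^l\,\nu+\sum_{i=1}^d\omega_i^l\,\delta_{s_i}.
$$

Fix $\phi$ and $\epsilon\in(0,1/2)$, take these probes, and set

$$
\Gamma=\max\{1,L\max_l|c_l|\},\quad B=\frac{\Gamma G^2}\epsilon,\quad\eta=\frac{\epsilon^2}{k^d\Gamma^2B^2},\quad\alpha=\sqrt{\frac{2\epsilon\log k}{G^2T}} .
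$$

Let $n=\lceil(4\kappa/\epsilon)^2\rceil$, and let $\mathcal N$ consist of the points of $\Lambda_k$ whose coordinates are multiples of $1/n$. Then $|\mathcal N|\le k^n$.

> **Algorithm 2 (ProbeFBO).** Keep an anchor $\nu_t\in\Lambda_k$ and a distribution $\pi_t$ on $\mathcal N$. Both start uniform and change only as stated. In each round, take exactly one of three actions.
>
> 1. *With probability $\epsilon$, update the anchor.* Play $\nu_t$, and set $\nu_{t+1,s}\propto\nu_{t,s}\exp(-\alpha g_{t,s}/\epsilon)$.
> 2. *With probability $\epsilon$, probe.* Draw $(\mathbf s,l)$ uniformly from $[k]^d\times[L]$ and play $\nu_t^{\mathbf s,l}$. Let $o_t$ be $\langle g_t,\nu_t\rangle$ clipped to $[-B,B]$. Set $\hat\ell_t(\mu)=\epsilon^{-1}k^d\mu_{\mathbf s}Lc_l\,o_t$ and $\pi_{t+1}(\mu)\propto\pi_t(\mu)\exp(-\eta\hat\ell_t(\mu))$.
> 3. *Otherwise, exploit.* Play a sample from $\pi_t$.

**Theorem 5.3.** Let $d\ge2$ be even. There is $A=A(\kappa,\sigma,d,\epsilon)$ such that the following hold for all $k$ and $T$.

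1. With $\phi=\phi_1$, Algorithm 2 satisfies $\mathrm{Reg}_1(T)\le(2\beta_1+8\epsilon)T+A\,k^d\log k$.
2. With $\phi=\phi_2$, if $\beta_2\le1/2$ and $\rho\ge1+8\gamma^2\beta_2$, it satisfies $\mathrm{Reg}_\rho(T)\le17\epsilon T+A\,k^d\log k$.

## 6 Lower Bounds

The hard instances hide a few useful lags among many copies of one source. Let $H\in\mathfrak F_{n+1}$ have coordinates $0,\dots,n$. Call $H$ *$d$-flat* if $\nabla H(\lambda)=0$ whenever fewer than $d$ of $\lambda_1,\dots,\lambda_n$ are nonzero.

**Lemma 6.1 (Hiding).** Suppose $H$ is $d$-flat and $H(\delta_0)-\rho\min H\ge\zeta>0$. There are $c,k_0>0$, depending only on $H,\kappa,d,\zeta$, such that $\mathcal R_\rho(k,T)\ge\zeta T/2$ whenever $k\ge k_0$ and $T\le c\,\sigma k^d$.

**Lemma 6.2 (Flat Objectives).** For every $d\ge1$ there is a $d$-flat $H$ with

$$
H(\delta_0)-\min H\ge\zeta_d:=\frac{\tau(1-\tau)}{150\,d}\,J^d .
$$

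**Theorem 6.3.** The following hold for all sufficiently large $k$, with constants $c>0$ independent of $k$, $T$ and $\sigma$.

1. If $\rho<\gamma^2$ and $T\le c\,\sigma k$, then $\mathcal R_\rho(k,T)\ge\frac18(1-\rho/\gamma^2)\,T$.
2. If $\rho\le1+\zeta_d/2$ and $T\le c\,\sigma k^d$, then $\mathcal R_\rho(k,T)\ge\zeta_dT/4$.

In both cases the outer objective of the hard instance is constant in time.

To combine the bounds, define the *horizon exponent*

$$
a^\star(\rho)=\inf\big\{a>0:\ \mathcal R_\rho(k,\lceil k^a\rceil)=o(k^a)\text{ as }k\to\infty\big\}.
$$

**Corollary 6.4 (Three Regimes).** Fix $\kappa>1$ and $\sigma>0$.

1. If $\rho\ge\gamma^2$, then $a^\star(\rho)=0$.
2. If $1<\rho<\gamma^2$, then $1\le a^\star(\rho)<\infty$. As $\rho\downarrow1$, $a^\star(\rho)=\Theta_\kappa\big(\log\frac1{\rho-1}\big)$.
3. $a^\star(1)=\infty$. More precisely, for every $a\ge1$, all $k\ge k_0(a,\kappa,\sigma)$ and $T=\lceil k^a\rceil$,

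$$
c_\kappa\,a^{-1}J^a\ \le\ \frac{\mathcal R_1(k,T)}T\ \le\ C_\kappa\,a^4J^a .
$$

Up to the polynomial prefactors, multiplying the horizon by $k$ multiplies the best possible average regret by $J$.

**Remark 6.5 (Euclidean Variance).** Applying Theorem 6.3 with $\sigma/\sqrt k$ in place of $\sigma$ gives oracles of Euclidean variance at most $\sigma^2$. Hence Corollary 6.4 also holds under the variance condition of Bohne et al. (2026), with $1/2$ in place of $1$ as the lower bound in part 2.

## 7 Conclusion

In function space, stationary importance weights are nearly optimal, with a sharp factor set by the covariate shift. That factor is also the best that stochastic hypergradients can deliver in a number of rounds subpolynomial in the number of lags. For ordinary regret, we identified the exact exponential rate at which further powers of $k$ help.

The results have limits. The lower bounds concern hypergradient feedback, so they do not cover learners that see the densities. They also use a validation stream different from the training stream. ProbeFBO determines the minimax rate but is not practical, because it stores $|\mathcal N|$ weights and we do not quantify $A$. Finally, the leading constant of $a^\star(\rho)$ is located only between $1/\log(1/J)$ and $1/\log(1/\tau)$.

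## Appendix A: Regret Analysis

### A.1 Standard Facts

**(F1) Exponential weights** (Cesa-Bianchi and Lugosi, 2006). Let $\ell_t\in\mathbb R^N$ and $p_t\propto\exp(-\eta\sum_{j<t}\ell_j)$. For any probability vector $p$,

$$
\sum_t\langle\ell_t,p_t-p\rangle\le\frac{\log N}\eta+\frac\eta2\sum_t\|\ell_t\|_\infty^2 .
$$

If $\eta\|\ell_t\|_\infty\le1$ for all $t$, the last term may be replaced by $\eta\sum_t\sum_ip_{t,i}\ell_{t,i}^2$.

**(F2) Kantorovich's inequality.** If a random variable $X$ takes values in $[u,\kappa u]$ with $u>0$, then $1\le\mathbb EX\cdot\mathbb EX^{-1}\le(\kappa+1)^2/(4\kappa)$.

**(F3) Chebyshev polynomials.** For $0<u<v$ and $j\ge1$, there is a polynomial $\chi$ of degree $j$ with $\chi(0)=1$ and

$$
\max_{[u,v]}|\chi|\le2\Big(\frac{\sqrt{v/u}-1}{\sqrt{v/u}+1}\Big)^j .
$$

By Markov's inequality, each differentiation multiplies this bound by at most $2j^2/(v-u)$.

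**(F4)** Polynomials are dense in $C^2$ of a compact cube.

### A.2 The Outer Objective

**Proof of Lemma 3.2.** The inner problem separates over $x$, so

$$
h^\star_{t,\lambda}=\frac{\sum_s\lambda_sf_{t-s}m_{t-s}}{\sum_s\lambda_sf_{t-s}} .
$$

Draw $x$ from $\mathbb P_t$, and take $q_s=f_{t-s}(x)$ and $b_s=m_{t-s}(x)-m_t^{\rm out}(x)$. This is a profile for $\mathcal F_t$.

For the converse, rescale a profile so that $\sum_sq_s=1$, which leaves $F$ unchanged. Read indices modulo $k$. Use covariates $(q,b,j)$ with $j\in\mathbb Z_k$, and let the base measure be the law of $(q,b)$ times counting measure. Let $\mathbb Q_t$ have density $q_{j-t}$ and label $b_{j-t}$. Let $\mathbb P_t$ draw $(q,b)$ from its law, set $j=t$, and give the label $0$. Then (A) and (B) hold. On the support of $\mathbb P_t$, the source $\mathbb Q_{t-s}$ has density $q_s$ and label $b_s$, so $\mathcal F_t=F$. ∎

**Proof of Lemma 4.1.** Let $r=q_\mu/q_\lambda\in[1/\kappa,\kappa]$. By (1), the right side minus the left side is the expectation of

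$$
\gamma^2b_\mu^2-2\gamma r\,b_\lambda(b_\mu-b_\lambda)-b_\lambda^2=(\gamma b_\mu-rb_\lambda)^2+(\kappa-r)(r-\kappa^{-1})\,b_\lambda^2 .
$$

Both terms are nonnegative. ∎

**Proof of Corollary 4.2.** The first claim is immediate. For the second, apply Lemma 4.1 to $F=\mathcal F_{t,w}\in\mathfrak F_k$. Use $\langle\nabla F(\lambda),\lambda-\mu\rangle=-\langle\nabla F(\lambda),\mu\rangle\le\|\nabla F(\lambda)\|_2$, sum over $t$, and apply Cauchy–Schwarz. ∎

**Proof of Proposition 4.3.** *Part 1.* Let $r=\kappa$ with probability $1/(1+\kappa^2)$, and $r=1/\kappa$ otherwise. Then $\mathbb Er=1/\gamma$ and $\mathbb Er^2=1$. The profile $q=(1,r)$, $b=(\frac12,\frac r{2\gamma})$ has the stated values. By (1), $\partial_0H(\delta_0)=0$ and $\partial_1H(\delta_0)=\frac12\mathbb E[r^2/\gamma-r]=0$.

*Part 2.* The first source puts probabilities $(1,\kappa)/(1+\kappa)$ on the two basis vectors and has labels $x_1+x_2$. The second puts probabilities $(\kappa,1)/(1+\kappa)$ on them and has labels $0$. The validation point is $x^\circ=(-1/\kappa,1)$, with label $0$. With weights $(1-u,u)$, the least-squares prediction at $x^\circ$ is

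$$
\varphi(u)=\frac{1-u}{1-u+u/\kappa}-\frac1\kappa\cdot\frac{1-u}{1-u+\kappa u}.
$$

Here $\varphi(0)=\varphi'(0)=1-1/\kappa>0$ and $\varphi(1)=0$. So the outer objective $\varphi^2$ has a positive strict local minimum at $u=0$, and its minimum is zero.

To satisfy (A), give $x^\circ$ the same small mass in both sources, labelled by their respective linear rules. This preserves $\varphi(0)$ and $\varphi(1)$. By continuity it also preserves $\varphi'(0)>0$. ∎

### A.3 Analysis of Algorithm 1

**Proof of Theorem 4.4.** Let $\lambda_t'\propto\exp(-\alpha\sum_{j<t}g_j)$. By (F1), for fixed $\mu$,

$$
\mathbb E\sum_t\langle g_t,\lambda_t'-\mu\rangle\le\frac{\log k}\alpha+\frac{\alpha G^2T}2 .
$$

The exponents of $\lambda_t$ and $\lambda'_t$ differ by $\alpha\sum_{i=1}^{w-1}(1-i/w)g_{t-i}$. The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, because at output $p$ its derivative in direction $v$ has norm $\sum_sp_s|v_s-\langle p,v\rangle|\le\|v\|_\infty$. By Cauchy–Schwarz, $\mathbb E|\langle g_t,\lambda_t-\lambda_t'\rangle|\le\alpha G^2(w-1)/2$. Unbiasedness now gives

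$$
\mathbb E\sum_t\langle\nabla\mathcal F_t(\lambda_t),\lambda_t-\mu\rangle\le\frac{\log k}\alpha+\frac{\alpha wG^2T}2=G\sqrt{2wT\log k}.
$$

Lemma 4.1 completes the proof. We used only unbiasedness and the bound $\mathbb E\|g_t\|_\infty^2\le G^2$. ∎

### A.4 Analysis of Algorithm 2

Dots denote derivatives at $z=0$ along the path defining $\mathcal D$. For $r_\mu=q_\mu/q_\nu$, and in particular for each $r_s$,

$$
\dot r_\mu=r_\mu(b_\mu-b_\nu),\qquad\ddot r_\mu=-2r_\mu b_\nu(b_\mu-b_\nu).\tag{3}
$$

Thus $|\dot r_\mu|\le2\kappa$ and $|\ddot r_\mu|\le4\kappa$.

**Proof of Lemma 5.1.** By (2), $F(\mu)-F(\nu)=\mathbb E\,\mathcal D\log r_\mu$. Write $[f(r)]_\mu=\sum_s\mu_sf(r_s)$. A product of $j\le d$ such averages satisfies

$$
\prod_{i=1}^j[f_i(r)]_\mu=\sum_{\mathbf s\in[k]^d}\mu_{\mathbf s}\prod_{i=1}^jf_i(r_{s_i}).\tag{4}
$$

*Construction of $\phi_1$.* For $p\in[0,1]$, let

$$
U_p=[r^p\log r]_\mu\,[r^{-p}]_\mu,\qquad W_p=[r^p]_\mu\,[r^{-p}]_\mu .
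$$

Since $U_p/W_p=\frac d{dp}\log[r^p]_\mu$, we have $\log r_\mu=\int_0^1U_p/W_p\,dp$.

At $z=0$ the numbers $r_s^p$ are within a factor $\kappa$ of each other. So (F2) places $W_p$ in $I=[1,(\kappa+1)^2/(4\kappa)]$. Take $\chi$ of degree $d/2$ from (F3) for this interval. Since

$$
\frac{(\kappa+1)/(2\sqrt\kappa)-1}{(\kappa+1)/(2\sqrt\kappa)+1}=J^2,
$$

we have $|\chi|,|\chi'|,|\chi''|\le C_\kappa d^4J^d$ on $I$. For all positive $r$, split

$$
\log r_\mu=\int_0^1U_p\,\frac{1-\chi(W_p)}{W_p}\,dp+\int_0^1\frac{U_p}{W_p}\,\chi(W_p)\,dp .
$$

The function $(1-\chi(W))/W$ is a polynomial of degree $d/2-1$. The first integrand is therefore a linear combination of products of at most $d$ averages. By (4), the first integral equals $\sum_{\mathbf s}\mu_{\mathbf s}\phi_1(r_{s_1},\dots,r_{s_d})$ for a smooth $\phi_1$ depending only on $\kappa$ and $d$.

By (3), the quantities $U_p$, $W_p$, $1/W_p$ and their first two $z$-derivatives at $0$ are bounded by $C_\kappa$, uniformly in $p$ and $k$. So $\mathcal D$ of the second integral is at most $C_\kappa d^4J^d$ in absolute value. Applying $\mathbb E\,\mathcal D$ to the split proves the first bound.

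*Construction of $\phi_2$.* Take $\chi$ of degree $d$ from (F3) for $[1/\kappa,\kappa]$, where $|\chi|\le2\tau^d$. Let $P(r)=\sum_{j=0}^dp_jr^j$ satisfy $P'(r)=(1-\chi(r))/r$, and set $\phi_2=\sum_jp_j\,r_1\cdots r_j$. By (4), $\Psi_{\phi_2}=\mathbb E\,\mathcal DP(r_\mu)$.

The remainder $R=\log-P$ has $R'(r)=\chi(r)/r$, so $|R'|,|R''|\le C_\kappa d^2\tau^d$ on the interval. By (3),

$$
|\mathcal DR(r_\mu)|=\big|R''(r_\mu)\,\dot r_\mu^2+R'(r_\mu)\,\ddot r_\mu\big|\le C_\kappa d^2\tau^d\,(b_\mu^2+b_\nu^2).
$$

Taking expectations proves the second bound. ∎

**Proof of Lemma 5.2.** For $y\in[0,\infty)^d$, let $\psi_y(r)=1/(1+\langle y,r\rangle)$. The map $y\mapsto\psi_y$ is smooth into $C^2([1/\kappa,\kappa]^d)$. Its partial derivatives at $y=0$ are limits of forward differences, so they lie in the closed span of the $\psi_y$. These derivatives are nonzero multiples of all the monomials in $r$. By (F4), the span is dense.

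Each $\psi_y$ is a multiple of $1/(\omega_0+\sum_i\omega_ir_i)$, where $\omega$ is the probability vector proportional to $(1,y)$. We can therefore choose $c_l$ and $\omega^l$ so that

$$
\phi(r)-\sum_l\frac{c_l}{\omega_0^l+\sum_i\omega_i^lr_i}
$$

has all first and second partial derivatives bounded by $\epsilon/(8\kappa^2d^2)$ on the cube. Evaluate this difference at $(r_{s_1},\dots,r_{s_d})$. By (3) and the chain rule, $\mathcal D$ of it is at most $\epsilon$ in absolute value. Finally, $1/(\omega^l_0+\sum_i\omega_i^lr_{s_i})=q_\nu/q_{\nu^{\mathbf s,l}}$, so (2) gives the claim. ∎

**Proof of Theorem 5.3.** Define

$$
\mathrm{OPT}=\min_{\Lambda_k}\sum_t\mathcal F_t,\quad X=\mathbb E\sum_t\sum_{\mu\in\mathcal N}\pi_t(\mu)\mathcal F_t(\mu),\quad Y=\min_{\mathcal N}\sum_t\mathcal F_t,\quad Z=\mathbb E\sum_t\mathcal F_t(\nu_t).
$$

Since $0\le\mathcal F_t\le1$, the learner's expected loss is at most $X+2\epsilon T$.

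*The net.* Let $\hat\mu\in\mathcal N$ be the empirical distribution of $n$ independent samples $s_i$ from $\mu$. Then

$$
b_{\hat\mu}-b_\mu=\frac1{n\,q_{\hat\mu}}\sum_{i=1}^nq_{s_i}(b_{s_i}-b_\mu).
$$

Given the profile, the summands are independent, centered, and bounded by $2\max_sq_s$. Hence $\mathbb E|b_{\hat\mu}-b_\mu|\le2\kappa/\sqrt n$, and $\mathbb E\mathcal F_t(\hat\mu)\le\mathcal F_t(\mu)+\epsilon$ for all $t$. It follows that $Y\le\mathrm{OPT}+\epsilon T$.

*The anchor.* Consider the vector equal to $g_t/\epsilon$ in anchor rounds and to $0$ otherwise. It is unbiased for $\nabla\mathcal F_t(\nu_t)$, with second moment at most $G^2/\epsilon$. The proof of Theorem 4.4 with $w=1$ gives

$$
Z\le\gamma^2\,\mathrm{OPT}+\gamma G\sqrt{\frac{2T\log k}{\epsilon}}\le\gamma^2\,\mathrm{OPT}+\epsilon T+\frac{\gamma^2G^2}{2\epsilon^2}\log k .
$$

*The probes.* Set $\hat\ell_t=0$ outside probe rounds, and let $\mathbb E_t$ condition on the rounds before $t$. Clipping changes the mean of $\langle g_t,\nu_t\rangle$ by at most $G^2/B=\epsilon/\Gamma$, and $\sum_l|c_l|\le\Gamma$. Together with Lemma 5.2, this gives

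$$
|\mathbb E_t\hat\ell_t(\mu)-\Psi_\phi(\nu_t,\mu)|\le2\epsilon,
$$

where $\Psi_\phi$ is computed from the profile of round $t$.

Also, $|\hat\ell_t(\mu)|\le k^d\Gamma B/\epsilon\le1/\eta$ and $\mathbb E_t|\hat\ell_t(\mu)|\le\Gamma B$. Hence $\eta\,\mathbb E_t\hat\ell_t(\mu)^2\le\epsilon$. By the second form of (F1), the expected regret of $(\pi_t)$ on the losses $\hat\ell_t$, against the minimizer defining $Y$, is at most $\eta^{-1}n\log k+\epsilon T$.

*Conclusion.* Choose $A'=A'(\kappa,\sigma,d,\epsilon)$ so that $S=A'k^d\log k$ dominates both $\eta^{-1}n\log k$ and the last term in the bound on $Z$. Apply Lemma 5.1 to each $\mu\in\mathcal N$. The terms $\mathcal F_t(\nu_t)$ on its left side cancel between the learner and the comparator.

For $\phi_1$ we obtain $X-Y\le S+5\epsilon T+2\beta_1T$, which proves part 1.

For $\phi_2$ we obtain $X-Y\le S+5\epsilon T+\beta_2(X+Y+2Z)$. Since $\beta_2\le1/2$,

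$$
X\le\frac{1+\beta_2+2\gamma^2\beta_2}{1-\beta_2}\,\mathrm{OPT}+15\epsilon T+4S\le(1+8\gamma^2\beta_2)\,\mathrm{OPT}+15\epsilon T+4S .
$$

This proves part 2. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Hiding the Useful Lags

**Proof of Lemma 6.1.** Take $k\ge2\max\{n,d\}$, and draw distinct lags $S=(S_1,\dots,S_n)$ uniformly from $[k]$. Give lag $S_i$ the coordinate $(q_i,b_i)$ of a profile of $H$. Give every other lag the coordinate $(q_0,b_0)$. The resulting objective is

$$
F_S(\lambda)=H\Big(1-\sum_iv_i,\ v\Big),\qquad v_i=\lambda_{S_i}.
$$

It has $\min F_S=\min H$. By Lemma 3.2, some stream has $\mathcal F_t=F_S$ for all $t$.

*A fixed query has a small hypergradient.* Every coordinate of $\nabla F_S(\lambda)$ is a coordinate of $\psi(v)=(\nabla H)(1-\sum_iv_i,v)$. Let $v^I$ be $v$ with the coordinates outside $I$ set to zero. By Möbius inversion,

$$
\psi(v)=\sum_{I\subseteq[n]}\psi_I(v),\qquad\psi_I(v)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\psi(v^{I'}).
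$$

Flatness gives $\psi_I=0$ for $|I|<d$. For larger $I$, $\psi_I(v)$ is the integral of the mixed derivative $\partial_I\psi$ over the box $\prod_{i\in I}[0,v_i]$. Since $\psi$ is smooth and each $v_i\le1$,

$$
\|\psi(v)\|_\infty\le C\sum_{|I|=d}\prod_{i\in I}v_i .
$$

For $|I|=d$ we have $\mathbb E_S\prod_{i\in I}\lambda_{S_i}\le1/\big(k(k-1)\cdots(k-d+1)\big)$. Therefore

$$
\mathbb E_S\|\nabla F_S(\lambda)\|_\infty\le C'k^{-d}\quad\text{for every }\lambda\in\Lambda_k,\tag{5}
$$

where $C$ and $C'$ depend only on $H$ and $d$.

*The oracle.* Put $g=\nabla F_S(\lambda)$ and $p=\min\{1,\|g\|_\infty^2/\sigma^2\}$. The oracle returns $g/p$ with probability $p$, and $0$ otherwise. It satisfies Definition 3.3, and $p\le\|g\|_\infty/\sigma$.

*The regret.* Let $\lambda_t^0$ be the point that the learner would play, with the same internal randomness, if all answers were $0$. It is independent of $S$. By (5) and a union bound over the first nonzero answer, the real run differs from this one with probability at most $C'T/(\sigma k^d)$.

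The gradient bound gives $F_S(\lambda)\ge H(\delta_0)-8\kappa\sum_iv_i$, and $\mathbb E_S\sum_iv_i=n/k$. Since $0\le F_S\le1$,

$$
\mathbb E\,F_S(\lambda_t)\ge H(\delta_0)-\frac{8\kappa n}k-\frac{C'T}{\sigma k^d}.
$$

Choose $k_0$ and $c$ so that each subtracted term is at most $\zeta/4$. The $\rho$-regret averaged over $S$ is then at least $\zeta T/2$, so some $S$ attains this bound. ∎

### B.2 Flat Objectives

**Proof of Lemma 6.2.** Put $N=d+1$ and $\ell=\tau(1-\tau)/(2d)$. Draw the following variables.

- Let $j$ be uniform on $\{0,\dots,2N-1\}$, and set $x=\cos(j\pi/N)$ and $\varepsilon=(-1)^j$.
- Given $j$, let $\xi_1,\dots,\xi_n$ be independent signs with mean $x$. Set $\xi_0=0$.
- Independently of these, let $\theta$ be uniform on $[\tau-\ell,\tau]$.

Let $D(\theta)=(\tau-\theta)(\theta-\tau+\ell)/\ell$. This function vanishes at both endpoints. It satisfies $|D'|\le1$, $0\le D\le\ell/4\le1-\tau$ and $\mathbb ED=\ell/6$. Define

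$$
q_i=1-\theta\xi_i,\qquad b_i=\frac13\Big(D'(\theta)-\varepsilon+\frac{D(\theta)\,\xi_i}{q_i}\Big),\qquad i=0,\dots,n .
$$

This is a profile, because $(1+\tau)/(1-\tau)=\kappa$ and $|b_i|\le1$. Let $H$ be its objective.

*The square becomes linear.* For $\lambda$ in the simplex, put $u=\sum_i\lambda_i\xi_i$ and $v=u/(1-\theta u)$. Then $q_\lambda=1-\theta u$ and $3b_\lambda=D'-\varepsilon+Dv$. Since $\partial_\theta v=v^2$,

$$
9b_\lambda^2=(D'-\varepsilon)^2+\partial_\theta(D^2v)-2\varepsilon Dv .
$$

The middle term integrates to zero over $\theta$, and $v=0$ at $\lambda=\delta_0$. Hence

$$
H(\lambda)=H(\delta_0)-\tfrac29\,\mathbb E[\varepsilon Dv].\tag{6}
$$

*Flatness.* For an integer $m$,

$$
\mathbb E\big[\varepsilon\exp(\mathrm i\,mj\pi/N)\big]=\mathbf 1\{m\equiv N\ (\mathrm{mod}\ 2N)\}.\tag{7}
$$

Thus $\mathbb E[\varepsilon P(x)]=0$ for every polynomial $P$ of degree at most $d$.

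Suppose at most $d$ of $\lambda_1,\dots,\lambda_n$ are nonzero. Then $v$ depends on at most $d$ signs. So $\mathbb E[v\mid\theta,j]$ is a polynomial in $x$ of degree at most $d$, whose coefficients do not depend on $j$. By (6), $H(\lambda)=H(\delta_0)$.

Now start from a point where fewer than $d$ of these coordinates are nonzero. Increasing any one coordinate and renormalizing leaves at most $d$ of them nonzero, so $H$ does not change. Hence $H$ is $d$-flat.

*The gap.* Take $\lambda$ uniform on $\{1,\dots,n\}$ and let $n\to\infty$. Then $u\to x$ in probability, and $v$ stays bounded. Using $\mathbb E\varepsilon=0$,

$$
\mathbb E[\varepsilon v\mid\theta]\ \longrightarrow\ \mathbb E_j\frac{\varepsilon x}{1-\theta x}=\frac1\theta\,\mathbb E_j\frac\varepsilon{1-\theta x}.
$$

Let $J_\theta=\theta/(1+\sqrt{1-\theta^2})$, so that $J_\theta\ge\theta/2$ and $J_\tau=J$. The Poisson kernel expansion is

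$$
\frac1{1-\theta\cos\vartheta}=\frac1{\sqrt{1-\theta^2}}\sum_{m\in\mathbb Z}J_\theta^{|m|}\,e^{\mathrm i m\vartheta}.
$$

By (7), all terms contribute nonnegative amounts. Keeping only $m=\pm N$, the limit is at least $2J_\theta^N/\theta\ge J_\theta^d$.

On $[\tau-\ell,\tau]$ we have

$$
\frac d{d\theta}\log J_\theta=\frac1{\theta\sqrt{1-\theta^2}}\le\frac2{\tau(1-\tau)}=\frac1{d\,\ell},
$$

so $J_\theta^d\ge J^d/e$. By (6) and bounded convergence, the limit of $H(\delta_0)-H(\lambda)$ is at least

$$
\frac29\cdot\frac\ell6\cdot\frac{J^d}e=\frac{\tau(1-\tau)J^d}{54e\,d}.
$$

Since $54e<150$, a finite $n$ depending only on $\kappa$ and $d$ gives a gap of at least $\zeta_d$. ∎

### B.3 The Minimax Rates

**Proof of Theorem 6.3.** The function of Proposition 4.3(1) is $1$-flat and has $H(\delta_0)-\rho\min H\ge\frac14(1-\rho/\gamma^2)$. For $\rho\le1+\zeta_d/2$, the function of Lemma 6.2 has $H(\delta_0)-\rho\min H\ge\zeta_d-(\rho-1)\ge\zeta_d/2$, because $\min H\le1$. Apply Lemma 6.1 to each. ∎

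**Proof of Corollary 6.4.** Part 1 follows from Theorem 4.4 with $w=1$. Note that $\mathcal R_\rho\ge0$, since $0\in\mathfrak F_k$.

For part 2, Theorem 6.3 gives $a^\star(\rho)\ge1$, and it gives $a^\star(\rho)\ge d$ whenever $\rho-1\le\zeta_d/2$. In Theorem 5.3(2), $\epsilon$ is arbitrary. Hence $a^\star(\rho)\le d$ whenever $d$ is even, $\beta_2\le1/2$ and $8\gamma^2\beta_2\le\rho-1$. Such a $d$ exists for every $\rho>1$. As $\rho\downarrow1$, these bounds give

$$
\frac{1-o(1)}{\log(1/J)}\le\frac{a^\star(\rho)}{\log\frac1{\rho-1}}\le\frac{1+o(1)}{\log(1/\tau)} .
$$

For the lower bound in part 3, apply Theorem 6.3(2) with $d=\lfloor a\rfloor+1$. For the upper bound with $a>2$, apply Theorem 5.3(1) with $d$ the largest even integer strictly below $a$ and $\epsilon=J^d/2$. Then $d\ge a-2$ and $Ak^d\log k=o(T)$. For $1\le a\le2$, the trivial bound $\mathcal R_1\le T$ suffices. ∎
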